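\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,natbib,enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}\newcommand{\BB}{\mathbb B}
\newcommand{\cD}{\mathcal D}\newcommand{\cN}{\mathcal N}\newcommand{\cE}{\mathcal E}
\newcommand{\ab}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\cb}{\mathbf c}
\newcommand{\eb}{\mathbf e}\newcommand{\sv}{\mathbf s}\newcommand{\ub}{\mathbf u}
\newcommand{\xb}{\mathbf x}\newcommand{\yb}{\mathbf y}\newcommand{\zb}{\mathbf z}
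\newcommand{\Hb}{\mathbf H}\newcommand{\Ib}{\mathbf I}
\newcommand{\bmu}{\bm\mu}\newcommand{\bxi}{\bm\xi}
\newcommand{\bG}{\bm\Gamma}\newcommand{\bS}{\bm\Sigma}
\newcommand{\Reg}{\mathrm{Regret}}\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\title{\huge The Minimax Regret of Linear Contextual Bandits for Every Variance Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $d$-dimensional linear contextual bandit with $K$ rounds, noise variances $\sigma_1^2,\ldots,\sigma_K^2$ and total variance $\Lambda$. For $\Lambda=\Omega(d^2)$, \citet{he2025} gave regret lower bounds of $\Omega(d\sqrt\Lambda/\log K)$ for prefixed variance sequences and $\Omega(d\sqrt\Lambda/\log^6(dK))$ for adaptive ones. In this paper, we determine the minimax regret of every prefixed sequence up to constant factors. For all $d\ge2$ and $K\ge1$, and at any fixed confidence level, it is of order
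\[
\min\{d,K\}+\max_{\ub\in[0,1]^K}\sum_{k=1}^K\min\big\{d\sigma_k\sqrt{u_k},\ e^{-(u_1+\cdots+u_k)}\big\}.
\]
The same formula gives the minimax expected regret up to an additive $O(d\log(1+K/d))$ term. In particular, every sequence with $\Lambda\ge d^2$ forces regret $\Omega(d\sqrt{\Lambda\log(e\Lambda/d^2)})$. Below this threshold, sequences with the same total variance can differ in regret by a factor polynomial in $d$. The order of the variances also matters, by a factor that can reach $\Theta(\log\log K)$ and no more. For adaptive sequences with $\Lambda\ge d^2$, we prove a high-probability lower bound of $\Omega(d\sqrt\Lambda)$ when $d=\Omega(\log K)$, and we show that it is optimal. The lower bounds use all coordinates in every round and disclose the weight vector one binary digit at a time. The upper bound uses a potential function defined by a scalar control problem.
\end{abstract}

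\section{Introduction}
In a linear contextual bandit, a learner repeatedly picks a feature vector from a changing decision set and observes a noisy linear reward. The worst-case regret over $K$ rounds in dimension $d$ is $\tilde\Theta(d\sqrt K)$ \citep{dani2008,abbasi2011}. When the noise in round $k$ has variance $\sigma_k^2$, the horizon can be replaced by the total variance $\Lambda=\sum_{k=1}^K\sigma_k^2$ \citep{zhou2021,zhou2022}, even if the variances are unknown.

\begin{theorem}[Theorem 2.3, \citealt{zhao2023}]
With bounded actions, weight vector and noise, the SAVE algorithm satisfies $\Reg(K)=\tilde O(d\sqrt\Lambda+d)$ with high probability.
\end{theorem}

\citet{jia2024} proved a lower bound of order $\sqrt{d\Lambda}$ for a variance sequence chosen to be hard. \citet{he2025} raised the dependence on $d$ and allowed the sequence to be arbitrary. To our knowledge, theirs is the best lower bound for general sequences.

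\begin{theorem}[Theorem 4.1, \citealt{he2025}]\label{thm:hg}
Let $d>1$, and fix a variance sequence with $\Lambda\ge1+384d^2$. Every algorithm has an instance, with variance at most $\sigma_k^2$ in round $k$, on which
\[
\EE[\Reg(K)]=\Omega\big(d\sqrt\Lambda/\log K\big).
\]
\end{theorem}

They also gave a bound of $\Omega(d\sqrt\Lambda/\log^6(dK))$, with probability $1-1/K$, when each variance is chosen adaptively before the decision set of its round.

These results leave two gaps. First, for unit variances and $K\ge d^{2+\alpha}$ with fixed $\alpha>0$, the minimax regret is $\Theta(d\sqrt{K\log K})$ \citep{li2019,zhang2022}. Theorem~\ref{thm:hg} therefore loses a factor of $\log^{3/2}K$ on the constant sequence, and the correct factor for other sequences is unknown. Second, Theorem~\ref{thm:hg} says nothing when $\Lambda<d^2$, where variance-dependent bounds gain the most. This leads to the question:
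\begin{center}
\emph{What is the minimax regret of a given variance sequence, up to a constant factor?}
\end{center}

\subsection{Our Contributions}
We answer this question for every prefixed sequence. At any fixed confidence level, the minimax regret has the order of the quantity $\Phi$ displayed in the abstract (Theorems~\ref{thm:lower} and~\ref{thm:upper}). No condition is placed on $K$, on $\Lambda$ or on $d\ge2$. The lower bound also holds in expectation. It improves Theorem~\ref{thm:hg} by a factor of order at least $\log K\sqrt{\log(e\Lambda/d^2)}$ on every sequence that the theorem covers. We further show that no symmetric function of the variances can replace $\Phi$ (Proposition~\ref{prop:order}). For adaptive sequences, we remove the factor $\log^6(dK)$ and prove that the resulting bound is optimal (Theorems~\ref{thm:adapt} and~\ref{thm:adapt-tight}).

The proofs rest on three techniques.
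\begin{itemize}[leftmargin=*]
\item \textbf{One instance for all variance scales.} Instead of dividing the coordinates among groups of rounds, we rescale a single full-dimensional decision set in each round. When the learner has gathered enough information, the decision sets disclose the next binary digit of the weight vector, and the remaining digits form a fresh problem.
\item \textbf{A negative-moment bound on the regret.} In our instance the regret is a squared estimation error. A pointwise bound on the posterior density controls a negative moment of this error, of order proportional to $d$. This gives high-probability lower bounds without independent copies of the instance.
\item \textbf{A potential function fitted to the sequence.} We treat each eigenvalue of a covariance matrix as a controlled supermartingale and use the value of the control problem as a potential. A maximal inequality bounds this value by the expression that appears in the lower bound.
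\end{itemize}

\noindent\textbf{Notation.}
Vectors and matrices are bold, $[n]=\{1,\ldots,n\}$, and $\BB$ is the Euclidean unit ball of $\RR^d$. We write $\|\xb\|_{\Hb}^2=\xb^\top\Hb\xb$. A scalar function acts on a symmetric matrix through its eigenvalues, and $\phi'$ is the right derivative of a concave function $\phi$. For $\ub\in[0,1]^K$ we put $U_k=u_1+\cdots+u_k$. Logarithms are natural unless a base is shown. The constants $c,C>0$, and those in $O,\Omega,\Theta$, are universal unless stated otherwise. A tilde hides logarithmic factors.

\section{Related Work}
\noindent\textbf{Heteroscedastic Linear Bandits.}
The model goes back to \citet{kirschner2018}. \citet{zhou2021} and \citet{zhou2022} obtained variance-dependent bounds with observed variances, and \citet{zhao2023} did so with unknown variances. \citet{jia2024} studied general function classes. For a fixed decision set, \citet{zhao2026} showed that the simple regret is governed by a harmonic mean of the variances. All of these guarantees are stated up to logarithmic factors.

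\medskip\noindent\textbf{Lower Bounds for Linear Contextual Bandits.}
\citet{dani2008} proved the $\Omega(d\sqrt K)$ bound. \citet{li2019} gained a factor of $\sqrt{\log K}$ for equal variances by using changing decision sets. The idea of probing the weight vector at successively finer scales is theirs, and our construction builds on it. Relating regret to estimation error is also an established approach \citep{rusmevichientong2010,he2022}. \citet{jin2026} found the dependence on the number of actions for adaptive decision sets and equal variances, up to logarithms. The problem of lower bounds for arbitrary variance sequences, and both settings studied here, are due to \citet{he2025}.

\medskip\noindent\textbf{Bayesian Analysis and Minimax Duality.}
Our upper bound uses the probability-matching identity of Thompson sampling \citep{russo2016}. It also uses the covariance contraction for general priors of \citet{hamidi2021}, who combined it with a log-determinant potential. \citet{zhu2026} refined the elliptical potential lemma in the Gaussian model to separate a burn-in term from the long-run regret. Passing from Bayesian to worst-case bounds by duality follows \citet{bubeck2015}, and doing so one round at a time follows \citet{rakhlin2012} and \citet{lattimore2021}. Our additions are the sequence-dependent potential and a truncation that removes the additive logarithm.

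\section{Preliminaries}
Fix $d\ge2$ and $K\ge1$. An instance has an unknown weight vector $\bmu\in\BB$, and round $k\in[K]$ has three steps.
\begin{enumerate}
\item The environment presents a nonempty compact decision set $\cD_k\subseteq\BB$, which may depend on $\bmu$ and on the past.
\item The learner picks $\xb_k\in\cD_k$, possibly at random.
\item The learner observes $r_k=\langle\bmu,\xb_k\rangle+\epsilon_k$.
\end{enumerate}
Write $\EE_k$ for expectation given everything that precedes the third step. The noise satisfies
\begin{equation}\label{eq:noise}
|\epsilon_k|\le1,\qquad\EE_k[\epsilon_k]=0,\qquad\EE_k[\epsilon_k^2]\le\sigma_k^2\le1 .
\end{equation}
The regret is
\[
\Reg(K)=\sum_{k=1}^K\gap_k(\xb_k,\bmu),\qquad
\gap_k(\xb,\bmu)=\max_{\xb'\in\cD_k}\langle\bmu,\xb'-\xb\rangle\in[0,2].
\]
Following \citet{he2025}, we consider two ways of generating the variances.
\begin{itemize}
\item \textbf{Prefixed Sequence}: both the learner and the environment know $\sigma_1,\ldots,\sigma_K$ before the first round.
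\item \textbf{Adaptive Sequence}: a \emph{weak adversary} announces $\sigma_k$ at the start of round $k$, before $\cD_k$ is chosen. It may use past decision sets, actions and rewards, as well as private randomness. It may cooperate with the learner, but it does not know $\bmu$.
\end{itemize}
An instance is \emph{oblivious} if its decision sets are determined by the variances announced so far. For a prefixed sequence and $\delta\in(0,1)$, the minimax regret at confidence $1-\delta$ is
\[
\mathfrak R_\delta=\inf\big\{M:\text{ some algorithm has }\PP(\Reg(K)>M)\le\delta\text{ on every instance}\big\}.
\]

\begin{remark}
As in Theorem~\ref{thm:hg}, $\sigma_k^2$ is an upper bound on the variance. \citet{he2025} impose no norm constraints, so our hard instances also belong to their model. They show that no lower bound growing with $\Lambda$ survives if the adversary sees $\cD_k$ before choosing $\sigma_k$. We therefore do not consider that case.
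\end{remark}

\section{Minimax Regret with Prefixed Variance Sequence}
\subsection{Main Results}
For a prefixed sequence, define
\begin{equation}\label{eq:psi}
\Psi=\max_{\ub\in[0,1]^K}\sum_{k=1}^K\min\big\{d\sigma_k\sqrt{u_k},\,e^{-U_k}\big\},
\qquad\Phi=\min\{d,K\}+\Psi .
\end{equation}
Informally, $u_k$ is the information per coordinate that the environment gives away in round $k$. In exchange it can cause regret $d\sigma_k\sqrt{u_k}$, but never more than the uncertainty $e^{-U_k}$ that is left.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every prefixed sequence, every algorithm and every $\delta\in(0,1)$, there is an oblivious instance on which, with probability at least $1-\delta$,
\[
\Reg(K)\ge c\,\delta^{12/(d-1)}\,\Phi .
\]
In particular, some oblivious instance has $\EE[\Reg(K)]=\Omega(\Phi)$.
\end{theorem}

\begin{theorem}[Upper Bound]\label{thm:upper}
For every prefixed sequence and every $M>0$, there is an algorithm such that on every instance
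\begin{equation}\label{eq:upper}
\EE\big[\min\{\Reg(K),M\}\big]\le C\big(\Psi+d\log(2+M/d)\big).
\end{equation}
Consequently $\mathfrak R_\delta=O(\delta^{-1}\log(2/\delta)\,\Phi)$, and some algorithm has $\EE[\Reg(K)]=O(\Phi+d\log(1+K/d))$ on every instance.
\end{theorem}

\begin{remark}
Together, the theorems give $\mathfrak R_\delta=\Theta(\Phi)$ for each fixed $\delta\in(0,1)$, with constants that depend only on $\delta$. The minimax expected regret is $\Theta(\Phi)$ whenever $\Phi\ge d\log(1+K/d)$. The upper bound allows adaptive decision sets and does not use $|\epsilon_k|\le1$. Hence neither adaptive decision sets nor unbounded noise changes the order of $\mathfrak R_\delta$.
\end{remark}

To evaluate $\Phi$, suppose that $\Lambda>0$. Let $\theta\in(0,K]$ be the unique solution of
\begin{equation}\label{eq:theta}
\theta=\sum_{k=1}^K\lambda_k,\qquad\text{where }\lambda_k=\min\{1,d^2\sigma_k^2/\theta\},
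\end{equation}
and let $\sigma_{\max}=\max_k\sigma_k$.

\begin{proposition}\label{prop:eval}
For every sequence with $\Lambda>0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\theta/e\le\Psi\le\theta\big(2+\sqrt{\log(K/\theta)}\big)$.
\item $\theta\le\min_{S\subseteq[K]}\big\{|S|+d\sqrt{\sum_{k\notin S}\sigma_k^2}\big\}\le2\theta$.
\item If $q=\sqrt\Lambda/(d\sigma_{\max}^2)\ge1$, then $\theta=d\sqrt\Lambda$ and $\Phi\ge\frac12d\sqrt{\Lambda\log(eq^2)}$.
\end{enumerate}
\end{proposition}

Part (iii) and Theorem~\ref{thm:lower} strengthen Theorem~\ref{thm:hg} as follows.

\begin{corollary}\label{cor:main}
For every prefixed sequence with $\Lambda\ge d^2$, every algorithm has an oblivious instance on which
\[
\EE[\Reg(K)]=\Omega\Big(d\sqrt{\Lambda\log(e\Lambda/d^2)}\Big).
\]
\end{corollary}

\begin{remark}
If $\Lambda\ge d^2K^\alpha$ for a fixed $\alpha>0$, then the minimax regret is $\Theta(d\sqrt{\Lambda\log K})$, in probability and in expectation, with constants depending on $\alpha$. Below $d^2$, the total variance does not determine even the polynomial order of the regret. Take $K=d^2$ and $\Lambda=d$. If $d$ rounds have variance one and the others have variance zero, then $\Phi=\Theta(d)$. If every round has variance $1/d$, then $\Phi=\Theta(d^{3/2}\sqrt{\log d})$.
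\end{remark}

The definition of $\Psi$ depends on the order of the rounds, and this dependence cannot be removed.

\begin{proposition}\label{prop:order}
For $K\ge16$, permuting the variances changes $\Phi$ by a factor of at most $O(\log\log K)$. Conversely, for all $d\ge2$ and $N\ge1$, there is a nonincreasing sequence of length $K\le2d^2\,8^{2^N}$ with $\Phi\ge Nd^2$, whose reversal has $\Phi\le4d^2$.
\end{proposition}

The next result explains why we state the characterization at a fixed confidence level. Some additive term is necessary in expectation.

\begin{proposition}\label{prop:exp}
For $\sigma_k=k^{-2}$ we have $\Phi\le3d$, but every algorithm has an instance with expected regret $\Omega(\log\log K)$ as $K\to\infty$.
\end{proposition}

The three propositions are proved in Appendix~\ref{app:prop}.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:construction}
We describe the construction so that it also covers adaptive sequences. A \emph{schedule} assigns to round $k$ an integer level $j_k\ge0$ and a scale $\Delta_k\ge0$, both determined by the variances announced so far. We require that $\Delta_k=0$ when $\sigma_k=0$, and that
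\begin{equation}\label{eq:schedule}
j_1\le\cdots\le j_K,\qquad\Delta_k\le2^{-j_k},\qquad
\sum_{k:\,j_k=j,\ \Delta_k>0}\frac{\Delta_k^2}{\sigma_k^2}\le2d^2\quad\text{for every }j .
\end{equation}

\paragraph{Weight Vector.}
Let $D=d-1$. Draw $\bxi$ uniformly from $[-1,1]^D$ and set $\bmu=(1,\bxi/\sqrt D)/\sqrt2\in\BB$. For $j\ge0$, split $[-1,1]^D$ into $2^{jD}$ equal cubes. Let $\cb_j$ be the center of the cube containing $\bxi$, and put $\sv_j=2^j(\bxi-\cb_j)$. Then $\cb_j$ determines $\cb_0,\ldots,\cb_{j-1}$, while $\sv_j$ is uniform on $[-1,1]^D$ and independent of $\cb_j$.

\paragraph{Decision Sets.}
In round $k$, with $j=j_k$, let $\cD_k=\{\xb_k(\ab):\ab\in[-1,1]^D\}$, where
\[
\xb_k(\ab)=\frac{2^j\Delta_k}{4\sqrt2}\bigg(-\frac{\langle\cb_j,\ab\rangle+2^{-j-1}\|\ab\|_2^2}{D},\ \frac{\ab}{\sqrt D}\bigg).
\]
The vector in parentheses has norm at most $2$, so $\cD_k\subseteq\BB$. A direct computation gives
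\begin{equation}\label{eq:mean}
\langle\bmu,\xb_k(\ab)\rangle=\frac{\Delta_k}{8D}\Big(\langle\sv_j,\ab\rangle-\tfrac12\|\ab\|_2^2\Big)\in\big[-\tfrac14,\tfrac14\big],
\qquad
\gap_k(\xb_k(\ab),\bmu)=\frac{\Delta_k}{16D}\|\sv_j-\ab\|_2^2 .
\end{equation}

\paragraph{Noise.}
If $\Delta_k=0$, then $\cD_k=\{\mathbf0\}$ and we set $r_k=0$. Otherwise we need bounded noise with a smooth likelihood, even when $\Delta_k$ is much larger than $\sigma_k$. Let $\kappa$ be the loss of \citet{huber1964}: $\kappa(t)=t^2/2$ for $|t|\le1$, and $\kappa(t)=|t|-1/2$ otherwise. Draw $\zeta_k$ independently with density proportional to $e^{-\kappa}$, put $b_k=\sigma_k/4$, and set
\begin{equation}\label{eq:reward}
y_k=\langle\bmu,\xb_k\rangle+b_k\zeta_k,\qquad
r_k=\begin{cases}y_k,&|y_k|\le\frac14+b_k,\\ \mathrm{sign}(y_k)\,(\frac14+2b_k),&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:level}
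For every schedule, the instances above satisfy \eqref{eq:noise}. Let $W_j=\sum_{k:j_k=j}\Delta_k$. For every algorithm, and every prefixed sequence or weak adversary, there are random variables $X_j\ge0$ such that
\[
\Reg(K)\ge\frac1{16}\sum_{j\ge0}W_jX_j
\qquad\text{and}\qquad
\EE\big[X_j^{-D/12}\big]\le3^D\quad\text{for every }j .
\]
The expectation includes the draw of $\bxi$.
\end{lemma}

The term $\min\{d,K\}$ comes from a second, noiseless instance.

\begin{lemma}\label{lem:noiseless}
Let $\cD_k=\BB$ and $\epsilon_k=0$ for all $k$, and let $\bmu$ be uniform on the unit sphere. Every algorithm has $\Reg(K)\ge\delta^{4/d}\min\{d,K\}/24$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the bound for a random instance, since some realization then has at least the same probability of large regret. If $\Psi\le\min\{d,K\}$, the claim follows from Lemma~\ref{lem:noiseless}. Otherwise $\Psi\ge\Phi/2$. Take a maximizer $\ub$ in \eqref{eq:psi} and set
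\[
j_k=\lfloor U_k\rfloor,\qquad\Delta_k=\min\{d\sigma_k\sqrt{u_k},e^{-U_k}\}.
\]
Since $u_k\le1$, the $u_k$ of any one level sum to at most $2$. Also $\Delta_k^2\le d^2\sigma_k^2u_k$ and $\Delta_k\le2^{-j_k}$, so \eqref{eq:schedule} holds. The weights $W_j$ are deterministic and sum to $\Psi$. Therefore
\[
\EE\Big[\big(16\,\Reg(K)/\Psi\big)^{-D/12}\Big]
\le\EE\Big[\Big(\sum_j\frac{W_j}{\Psi}X_j\Big)^{-D/12}\Big]
\le\sum_j\frac{W_j}{\Psi}\,\EE\big[X_j^{-D/12}\big]\le3^D,
\]
where the first and last inequalities use Lemma~\ref{lem:level}, and the second uses the convexity of $t\mapsto t^{-D/12}$. By Markov's inequality, $16\,\Reg(K)\ge3^{-12}\delta^{12/D}\Psi$ with probability at least $1-\delta$. Taking $\delta=1/2$ gives the bound in expectation.
\end{proof}

\begin{remark}
At positive levels the decision sets depend on $\bmu$, so it matters that the learner sees them one at a time. The schedule $j_k=0$, $\Delta_k=\lambda_k$ also satisfies \eqref{eq:schedule}, and its decision sets do not depend on $\bmu$. Thus the bound $\Omega(\theta)$, which is $\Omega(d\sqrt\Lambda)$ for $\Lambda\ge d^2$, holds even if all decision sets are announced in advance.
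\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}
We outline the argument here and give the complete proof in Appendix~\ref{app:upper}.

\paragraph{One Control Problem per Eigenvalue.}
Suppose that $\bmu$ has a prior whose covariance has eigenvalues $v_1,\ldots,v_d$. One round of Thompson sampling, followed by a linear update, shrinks the variance along the $i$-th eigenvector by some fraction $u_i$. For actions whose mean reward has prior variance at most $\sigma_k^2$, the regret is at most $\sqrt2\sigma_k\sum_i\sqrt{u_i}$. Eigenvalues below $\lambda_k^2/d$ can be dropped from this sum at a cost of $\lambda_k$. We take as potential the largest sum that an eigenvalue can still collect, and show that initially it is $O(\Psi/d)$.

\paragraph{Truncation.}
The remaining actions could be charged to a log-determinant, but that would cost $d\log K$. Since the objective is capped at $M$, the learner may give up on any part of the prior at price $M$. After the best such removal, no outliers remain, and a potential of size $d\log(2+M/d)$ suffices.

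\paragraph{From Priors to an Algorithm.}
The potential is concave in the covariance, so it is a minimum of expected quadratic losses. The algorithm stores one such quadratic and updates it by solving a zero-sum game in each round.

\section{Optimal Lower Bound with Adaptive Variance Sequence}
We now let a weak adversary generate the variances, so that $\Lambda$ is a random variable.

\subsection{Main Results}
\begin{theorem}[Weak Adversary]\label{thm:adapt}
For every weak adversary, every algorithm and every $\delta\in(0,1)$, there is an oblivious instance on which, with probability at least $1-\delta$,
\[
\Reg(K)\ge c\Big(\frac{\delta}{\log(eK)}\Big)^{12/(d-1)}\min\big\{\Lambda,\ d\sqrt\Lambda\big\}.
\]
In particular, if $d\ge1+\log K$, then $\Reg(K)=\Omega(\min\{\Lambda,d\sqrt\Lambda\})$ with probability at least $1-1/K$.
\end{theorem}

\begin{remark}
The construction of \citet{he2025} splits the coordinates into $\Omega(\log^4K)$ blocks, so it needs $d=\Omega(\log^4K)$. Throughout that range, Theorem~\ref{thm:adapt} removes their factor $\log^6(dK)$. Under our normalization, a factor of the form $\delta^{\Theta(1/d)}$ is necessary. Indeed, let the learner guess $\bmu$ uniformly in $\BB$ and act greedily. For $t\le1$, its regret is at most $2tK$ with probability at least $(t/2)^d$. For $K=d^2$ unit variances, this regret equals $2t\,d\sqrt\Lambda$.
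\end{remark}

In view of Corollary~\ref{cor:main}, one might expect a further logarithmic factor. The next theorem rules it out.

\begin{theorem}[Optimality]\label{thm:adapt-tight}
For $K\ge4d^2$, there are a weak adversary and an algorithm such that $\Lambda\ge d\sqrt K/2$ always holds and, on every instance,
\[
\EE\big[\Reg(K)/(d\sqrt\Lambda)\big]\le C .
\]
\end{theorem}

\begin{remark}
By Corollary~\ref{cor:main}, each sequence that this adversary can produce would force regret $\Omega(d\sqrt{\Lambda\log(K/d^2)})$ if it were prefixed. The two settings therefore have different optimal lower bounds.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:adapt}}
We use the instance of Section~\ref{sec:construction}. Let $j_k$ be the smallest integer $j\ge0$ with $\sum_{s\le k}\sigma_s^2\le4^jd^2$, and set $\Delta_k=2^{-j_k}\sigma_k^2$. At level $j$, the sum in \eqref{eq:schedule} equals $4^{-j}\sum_{k:j_k=j}\sigma_k^2\le d^2$, so this is a schedule. If $j_K\ge1$, then $\Lambda>4^{j_K-1}d^2$. Hence, in all cases,
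\[
\sum_jW_j\ge2^{-j_K}\Lambda\ge\tfrac12\min\{\Lambda,d\sqrt\Lambda\}.
\]
Since $j_K\le\log_4K$, at most $\log(eK)$ levels are possible. By Lemma~\ref{lem:level}, Markov's inequality and a union bound, with probability at least $1-\delta$ all of them satisfy
\[
X_j\ge3^{-12}\big(\delta/\log(eK)\big)^{12/D}.
\]
On this event, $\Reg(K)\ge\frac1{16}\sum_jW_jX_j$ gives the stated bound. Some fixed $\bxi$ attains at least the same probability. Finally, for $\delta=1/K$ and $D\ge\log K$, we have $(\delta/\log(eK))^{12/D}\ge e^{-24}$. \qed

\subsection{Proof of Theorem~\ref{thm:adapt-tight}}
Let $N=\lfloor\log_4(K/d^2)\rfloor$. The adversary privately draws an integer $I$ uniformly from $[N/2,N]$ and puts $\tau=4^Id^2$. It announces $\sigma_k=1$ for $k\le\tau$ and $\sigma_k=0$ afterwards. Then $\Lambda=\tau\ge2^Nd^2\ge d\sqrt K/2$.

Let $w_k=\min\{1,d/\sqrt k\}$ and $L=\log(eK/d^2)$. While the announced variance is one, the learner runs the algorithm of Theorem~\ref{thm:upper} for the sequence $(w_1,\ldots,w_K)$ with $M=2K$. It feeds that algorithm the sets $w_k\cD_k$ and the rewards $w_kr_k$.

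Consider the run in which all $K$ announced variances are one, and let $g_k$ be its expected gap in round $k$. The scaled problem has variances at most $w_k^2$ and expected regret $\sum_kw_kg_k$. Since $d^2\le\sum_kw_k^2\le d^2L$, Proposition~\ref{prop:eval} shows that it has $d^2\le\theta\le d^2\sqrt L$ and $\Psi\le3d^2L$. Thus \eqref{eq:upper} gives $\sum_kw_kg_k=O(d^2L)$.

Up to round $\tau$, the actual run has the same law as this run. Therefore
\[
\EE\bigg[\frac{\Reg(\tau)}{d\sqrt\tau}\bigg]
\le\frac2{N+1}\sum_{i=0}^N\frac1{2^id^2}\sum_{k\le4^id^2}g_k
\le\frac4{(N+1)d^2}\sum_{k=1}^Kw_kg_k=O(1),
\]
where the first inequality holds because $I$ takes at least $(N+1)/2$ values, the second uses $\sum_{i\ge0:\,4^id^2\ge k}2^{-i}\le2w_k$, and the last step uses $L=O(N+1)$.

After round $\tau$, the learner uses the noiseless strategy of \citet{he2025}. If $\cD_k$ contains an action outside the span of those played since round $\tau+1$, it plays one. Otherwise it knows all mean rewards in $\cD_k$ and plays optimally. This adds regret at most $2d\le d\sqrt\tau$. \qed

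\section{Conclusion and Future Work}
We have determined the minimax regret of linear contextual bandits at fixed confidence, up to constants, for every prefixed variance sequence. We have also found the optimal lower bound in terms of $\Lambda\ge d^2$ for adaptive sequences. Several questions remain. Our algorithm needs the variance sequence and is not computationally efficient. We have not optimized the dependence on $\delta$. Finally, when $\Phi$ is smaller than $d\log(1+K/d)$, our bounds on the expected regret do not match, and Proposition~\ref{prop:exp} shows that $\Phi$ alone is not the answer there.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Raising a variance only enlarges the class of instances, and $\Psi$ is continuous in the sequence. We may therefore assume that $\sigma_{\min}=\min_k\sigma_k>0$, at the cost of increasing $\Psi$ by at most one in \eqref{eq:upper}. Then every $\lambda_k$ in \eqref{eq:theta} is positive.

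We start with the scalar control problem. For $y\ge0$ and $u\in[0,1]$, let
\[
\rho_k(y,u)=\sigma_k\sqrt u\cdot\ind\{\lambda_k<1,\ y\ge\lambda_k^2\}.
\]
Set $f_{K+1}=0$ and
\begin{equation}\label{eq:f}
f_k(y)=\sup\ \EE\big[\rho_k(Y,u)+f_{k+1}((1-u)Y)\big],
\end{equation}
where the supremum is over finitely valued random pairs $(Y,u)\in[0,\infty)\times[0,1]$ with $\EE[Y]\le y$.

\begin{lemma}\label{lem:control}
Each $f_k$ is nondecreasing, concave and Lipschitz, with $f_k(0)=0$. Moreover, $d\,f_1(1)\le30\Psi$.
\end{lemma}

Next define the increasing concave Lipschitz function
\begin{equation}\label{eq:h}
h(v)=\int_0^v\frac{12\,\mathrm ds}{s+M^{-1/3}s^{2/3}+\sigma_{\min}^2}\le36\log\big(1+(Mv)^{1/3}\big),
\end{equation}
where the inequality follows by dropping $\sigma_{\min}^2$ and integrating. The potential of a matrix $\bG\succeq0$ in round $k$ is
\[
F_k(\bG)=\tr\phi_k(\bG)+\sum_{s=k}^K\lambda_s,\qquad\text{where }\phi_k(v)=\sqrt2f_k(dv)+h(v).
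\]

Call a pair $(\Hb,\gamma)$ \emph{$k$-admissible} if $0\preceq\Hb\preceq\phi_k'(0)\Ib$, $0\le\gamma\le F_k(\Ib)$, and
\[
\tr(\Hb\bS)+\gamma\ge F_k(\bS)\qquad\text{for all }\bS\succeq0 .
\]
We then also call each function $Q(\bmu)=\|\bmu-\hat\bmu\|_{\Hb}^2+\gamma$, with $\hat\bmu\in\RR^d$, $k$-admissible. For $0\preceq\bG\preceq\Ib$, the \emph{tangent pair} of $F_k$ at $\bG$ is
\[
\Hb=\phi_k'(\bG),\qquad\gamma=F_k(\bG)-\tr(\Hb\bG).
\]
It is $k$-admissible by Lemma~\ref{lem:trace}. In particular, $\gamma\ge0$ follows by taking $\bS=0$.

A \emph{move} in round $k$ is a tuple $\omega=(\xb,\ab,\bb,\Hb,\gamma)$ with $\xb\in\cD_k$, with $\ab,\bb\in\RR^d$ of norm at most $2/\sigma_k^2$, and with $(\Hb,\gamma)$ being $(k+1)$-admissible. Its loss is
\[
\ell_k(\omega,\bmu)=\min\Big\{M,\ \gap_k(\xb,\bmu)+\big\|\ab+\langle\bmu,\xb\rangle\bb-\bmu\big\|_{\Hb}^2+\sigma_k^2\|\bb\|_{\Hb}^2+\gamma\Big\}.
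\]

\begin{lemma}\label{lem:game}
For every decision set $\cD_k$ and every $k$-admissible $Q$, there is a finitely supported distribution $\pi$ over moves such that
\[
\EE_{\omega\sim\pi}[\ell_k(\omega,\bmu)]\le\min\{M,Q(\bmu)\}+1/K\qquad\text{for all }\bmu\in\BB .
\]
It can be chosen as a measurable function of $\cD_k$ and the parameters of $Q$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm starts from $Q_1(\bmu)=\|\bmu\|_{\Hb_1}^2+\gamma_1$, where $(\Hb_1,\gamma_1)$ is the tangent pair of $F_1$ at $\Ib/d$. In round $k$ it acts as follows.
\begin{itemize}
\item It draws $\omega_k=(\xb_k,\ab,\bb,\Hb,\gamma)$ from the distribution that Lemma~\ref{lem:game} gives for $\cD_k$ and $Q_k$.
\item It plays $\xb_k$, observes $r_k$, and sets $Q_{k+1}(\bmu)=\|\bmu-\ab-r_k\bb\|_{\Hb}^2+\gamma$.
\end{itemize}
Fix an instance. Let $g_k=\gap_k(\xb_k,\bmu)$ and $R_k=\min\{M,\sum_{s\ge k}g_s\}$. Let $\mathcal F_k$ be the history before round $k$, including the moves. We show by backward induction that
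\begin{equation}\label{eq:induct}
\EE[R_k\mid\mathcal F_k]\le\min\{M,Q_k(\bmu)\}+(K+1-k)/K .
\end{equation}
This holds for $k=K+1$ because $Q_{K+1}\ge0$. For $k\le K$, we have $R_k=\min\{M,g_k+R_{k+1}\}$. Jensen's inequality and the induction hypothesis give
\[
\EE[R_k\mid\mathcal F_{k+1}]\le\min\{M,g_k+Q_{k+1}(\bmu)\}+(K-k)/K .
\]
By \eqref{eq:noise} and Jensen's inequality, the average of the first term over $\epsilon_k$ is at most $\ell_k(\omega_k,\bmu)$. Averaging over $\omega_k$ with Lemma~\ref{lem:game}, and then over $\cD_k$, proves \eqref{eq:induct}.

Since $\Hb_1$ is a multiple of the identity and $\|\bmu\|_2\le1$,
\[
Q_1(\bmu)\le F_1(\Ib/d)=\sqrt2\,d\,f_1(1)+d\,h(1/d)+\theta\le46\Psi+36d\log(2+M/d),
\]
where the last inequality uses Lemma~\ref{lem:control}, \eqref{eq:h} and Proposition~\ref{prop:eval}(i). Together with \eqref{eq:induct} at $k=1$, this proves \eqref{eq:upper}.

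If $K<d$, both consequences follow from $\Reg(K)\le2K\le2\Phi$. Let $K\ge d$, so that $d\le\Phi$. The choice $M=2K$ gives the bound in expectation. For $M=m\Phi$, Markov's inequality and the monotonicity of $t\mapsto t\log(2+M/t)$ give
\[
\PP(\Reg(K)\ge m\Phi)\le C\big(1+\log(2+m)\big)/m .
\]
This is at most $\delta$ for some $m=O(\delta^{-1}\log(2/\delta))$.
\end{proof}

\section{Proof of Key Lemmas}
\subsection{Proof of Lemma~\ref{lem:level}}
\paragraph{Noise Condition.}
From $|t|-1/2\le\kappa(t)\le|t|$ we get $\EE[\zeta_k^2]\le2\sqrt e<4$. The mean reward lies in $[-\frac14,\frac14]$, so the event $y_k>\frac14+b_k$ has the form $\zeta_k>t$ with $t\ge1$. The density of $\zeta_k$ is exponential on this range. Hence the conditional mean of $y_k$ on the event is $\frac14+2b_k$. The lower tail is treated in the same way, so $r_k=\EE_k[y_k\mid r_k]$. It follows that $r_k$ has mean $\langle\bmu,\xb_k\rangle$ and variance at most $4b_k^2\le\sigma_k^2$. Also $|\epsilon_k|\le\frac12+2b_k\le1$.

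\paragraph{Reduction to Estimation.}
When $\Delta_k>0$, write the chosen action as $\xb_k(\ab_k)$. Fix $j$ and let $\bar\ab=W_j^{-1}\sum_{k:j_k=j}\Delta_k\ab_k$, with $\bar\ab=\mathbf0$ if $W_j=0$. Put $X_j=\|\sv_j-\bar\ab\|_2^2/D$. By \eqref{eq:mean} and convexity, the rounds of level $j$ incur regret at least $W_jX_j/16$. This proves the first inequality of the lemma.

For the second, condition on $\cb_j$ and on the internal randomness of the learner and the adversary. Then $\sv=\sv_j$ is uniform on $[-1,1]^D$. Call round $k$ \emph{active} if $j_k\le j$ and $\Delta_k>0$. Let $\yb\in\RR^K$ have the entry $y_k$ from \eqref{eq:reward} in active rounds, and an independent standard normal entry in the other rounds.

The decision sets of levels at most $j$ depend on $\bxi$ only through $\cb_j$, and the levels never decrease. By induction on $k$, whether round $k$ is active is a function of $y_1,\ldots,y_{k-1}$ that does not involve $\sv$. In an active round, the same is true of $\sigma_k$, $j_k$, $\Delta_k$ and $\ab_k$. So $\bar\ab$ is a function of $\yb$, and $\yb$ has a positive density with
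\[
\log p(\yb\mid\sv)=A(\yb)-\sum_{k\text{ active}}\kappa\big((y_k-m_k(\sv))/b_k\big).
\]
Here $A$ does not depend on $\sv$, and $m_k(\sv)$ is the mean reward in \eqref{eq:mean}. For $i\le j$ we have $\sv_i=2^i(\cb_j-\cb_i)+2^{i-j}\sv$. Hence, for fixed $\yb$,
\[
m_k(\sv+\zb)-m_k(\sv)=2^{j_k-j}\Delta_k\langle\zb,\ab_k\rangle/(8D).
\]

\paragraph{A Pointwise Bound on the Posterior.}
Fix $\sv\in(-1,1)^D$ and $\yb$. Let $\zb$ have independent coordinates, with $z_i$ uniform on $[-(1-|s_i|),1-|s_i|]$. Then $\sv+\zb$ is uniform on a box inside $[-1,1]^D$, whose prior mass is $V(\sv)=\prod_i(1-|s_i|)$. Since $\kappa'$ is $1$-Lipschitz, $\kappa(t+w)\le\kappa(t)+\kappa'(t)w+w^2/2$. Therefore
\[
\log p(\yb\mid\sv)-\EE_{\zb}\log p(\yb\mid\sv+\zb)
\le\sum_{k\text{ active}}\frac{4^{j_k-j}\Delta_k^2}{24D\sigma_k^2}
\le\frac43\cdot\frac{2d^2}{24D}\le D,
\]
where the first inequality uses $\EE[\zb]=\mathbf0$, $\EE\langle\zb,\ab_k\rangle^2\le D/3$ and $b_k=\sigma_k/4$, the second uses \eqref{eq:schedule}, and the last uses $d\le2D$. By Jensen's inequality, the marginal density of $\yb$ satisfies
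\begin{equation}\label{eq:posterior}
p(\yb)\ge V(\sv)\,\EE_{\zb}\,p(\yb\mid\sv+\zb)\ge e^{-D}\,V(\sv)\,p(\yb\mid\sv).
\end{equation}

\paragraph{The Negative Moment.}
The AM--GM inequality gives $X_j^{-D/4}\le\prod_i|s_i-\bar a_i|^{-1/2}$. For $|a|\le1$, we have $\frac12\int_{-1}^1|s-a|^{-1/2}\,\mathrm ds=\sqrt{1+a}+\sqrt{1-a}\le2$. So \eqref{eq:posterior} yields
\[
\EE\big[V(\sv)X_j^{-D/4}\big]
\le e^D\int p(\yb)\prod_{i=1}^D\Big(\frac12\int_{-1}^1|s-\bar a_i(\yb)|^{-1/2}\,\mathrm ds\Big)\mathrm d\yb\le(2e)^D .
\]
Also $\EE[V(\sv)^{-1/2}]=2^D$. By H\"older's inequality,
\[
\EE\big[X_j^{-D/12}\big]\le\EE\big[V(\sv)X_j^{-D/4}\big]^{1/3}\,\EE\big[V(\sv)^{-1/2}\big]^{2/3}\le(2e^{1/3})^D\le3^D .
\]
Removing the conditioning completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:noiseless}}
Let $n=\min\{K,\lfloor d/2\rfloor\}\ge\min\{d,K\}/3$, and fix the learner's randomness. Choose orthonormal vectors $\eb_1,\ldots,\eb_n$ in turn so that $\xb_k\in\mathrm{span}(\eb_1,\ldots,\eb_k)$, with $\eb_k$ a function of $(\langle\bmu,\eb_i\rangle)_{i<k}$. Given these inner products, the remaining component of $\bmu$ is uniform on a sphere in the orthogonal complement. Hence $(\langle\bmu,\eb_i\rangle)_{i\le n}$ has the same law as for a fixed orthonormal family. Thus $Z=1-\sum_{i\le n}\langle\bmu,\eb_i\rangle^2$ is distributed as $B/(A+B)$, for independent $A\sim\chi^2_n$ and $B\sim\chi^2_{d-n}$.

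Each of the first $n$ rounds has gap at least $1-\sqrt{1-Z}\ge Z/2$. For $0<t\le1/4$,
\[
\PP(Z\le t)\le\EE\exp\Big(\frac{tA-(1-t)B}{4t}\Big)=2^{n/2}\Big(\frac{2t}{1+t}\Big)^{(d-n)/2}\le(4t)^{d/4},
\]
where the last inequality uses $n\le d/2$. Take $t=\delta^{4/d}/4$. \qed

\subsection{Proof of Lemma~\ref{lem:control}}
We first prove a deterministic bound.

\begin{lemma}\label{lem:deadline}
Let $\ub\in[0,1]^K$. Suppose that $\lambda_k<1$ and $U_k\le\log(e/\lambda_k)$ whenever $u_k>0$. Then $\sum_kd\sigma_k\sqrt{u_k}\le17\Psi$.
\end{lemma}

\begin{proof}
Put $g_k=d\sigma_k\sqrt{u_k}$, so that $g_k^2=\theta\lambda_ku_k$. Substituting $\ub/2$ in \eqref{eq:psi} shows that the terms with $g_k\le e^{-U_k/2}$ sum to at most $\sqrt2\Psi$. Every other term satisfies
\[
g_k\le g_k^2e^{U_k/2}=\theta\lambda_ku_ke^{U_k/2}\le e\theta u_ke^{-U_k/2}.
\]
Since $\sum_ku_ke^{-U_k/2}\le\int_0^\infty e^{-t/2}\,\mathrm dt=2$, the total is at most $\sqrt2\Psi+2e\theta$. Proposition~\ref{prop:eval}(i) bounds this by $17\Psi$.
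\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:control}]
Monotonicity is immediate from \eqref{eq:f}, and concavity follows by mixing two feasible pairs. Since $\rho_k(y,u)\le\sigma_ky/\lambda_k^2$, induction gives $0\le f_k(y)\le y\sum_{s\ge k}\sigma_s/\lambda_s^2$. So $f_k(0)=0$ and $f_k$ is Lipschitz.

Fix $\eta>0$. Choosing nearly optimal pairs in \eqref{eq:f} one round after another, we obtain a finitely valued process $(Y_k,u_k)_{k\le K}$ with
\[
\EE[Y_1]\le1,\qquad
\EE\big[Y_{k+1}\mid(Y_s,u_s)_{s\le k}\big]\le(1-u_k)Y_k,\qquad
f_1(1)\le\eta+\EE\sum_k\rho_k(Y_k,u_k).
\]
Because $(1-u)e^u\le1$, the process $Z_k=Y_ke^{U_{k-1}}$, with $U_0=0$, is a nonnegative supermartingale. Let $T=\log\max\{1,Z_1,\ldots,Z_K\}$. Lemma~\ref{lem:ville} gives $\PP(T>t)\le e^{-t}$ for $t\ge0$, so $\EE[T]\le1$.

If $\lambda_k<1$ and $Y_k\ge\lambda_k^2$, then
\[
U_k\le U_{k-1}+1\le T+1+2\log(1/\lambda_k)\le(T+2)\log(e/\lambda_k).
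\]
Consider the vector that equals $u_k/(T+2)$ in these rounds and zero elsewhere. On every sample path it satisfies the assumptions of Lemma~\ref{lem:deadline}. Hence $d\sum_k\rho_k(Y_k,u_k)\le17\sqrt{T+2}\,\Psi$. Taking expectations and letting $\eta\to0$ gives $d\,f_1(1)\le17\sqrt3\,\Psi\le30\Psi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:game}}
We first analyze one round of Thompson sampling under a prior with no outliers. Let $\xb^*(\bmu)$ be the lexicographically first maximizer of $\langle\bmu,\cdot\rangle$ on $\cD_k$. For $\bG\succeq0$, define
\[
\bb_{\xb}=\frac{\bG\xb}{\sigma_k^2+\|\xb\|_{\bG}^2},\qquad
\bG_{\xb}=\bG-\frac{\bG\xb\xb^\top\bG}{\sigma_k^2+\|\xb\|_{\bG}^2}.
\]
Expanding the product verifies the identity
\begin{equation}\label{eq:kalman}
\bG_{\xb}=(\Ib-\bb_{\xb}\xb^\top)\,\bG\,(\Ib-\bb_{\xb}\xb^\top)^\top+\sigma_k^2\,\bb_{\xb}\bb_{\xb}^\top .
\end{equation}
In particular, $0\preceq\bG_{\xb}\preceq\bG$.

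\begin{lemma}\label{lem:bayes}
Let $\nu$ be a finitely supported distribution on $\BB$ with mean $\bar\bmu$ and covariance $\bG$. Suppose that $\|\bmu-\bar\bmu\|_{h'(\bG)}^2\le M$ on its support. Let $\bmu,\bmu'\sim\nu$ be independent, and let $\xb=\xb^*(\bmu')$. Then
\[
\EE\big[\gap_k(\xb,\bmu)+F_{k+1}(\bG_{\xb})\big]\le F_k(\bG).
\]
\end{lemma}

\begin{proof}
Work in an eigenbasis of $\bG$, with eigenvalues $v_i$. Note that $\sum_iv_i\le1$. Let $\zb=\xb^*(\bmu)$ and $n=\|\zb\|_{\bG}^2$. Since $\xb$ is independent of $\bmu$ and has the same law as $\zb$,
\begin{equation}\label{eq:ts}
\EE[\gap_k(\xb,\bmu)]=\EE\langle\zb,\bmu-\bar\bmu\rangle .
\end{equation}
We split the right side according to the event $\cE=\{n\le\sigma_k^2\}$.

\emph{On $\cE$.} Let $u_i=\EE[v_iz_i^2/(\sigma_k^2+n)]\in[0,1]$. By the Cauchy--Schwarz inequality, coordinate $i$ contributes at most $\sqrt{v_i\EE[z_i^2\ind_{\cE}]}$, which is at most $\sigma_k\sqrt{2u_i}$. Now consider the indices for which the indicator in $\rho_k(dv_i,u_i)$ vanishes. Their eigenvalues sum to at most $\lambda_k^2$, because either $\lambda_k=1$ or each of them is below $\lambda_k^2/d$. Since $\|\zb\|_2\le1$, the Cauchy--Schwarz inequality bounds their total contribution by $\lambda_k$. Therefore
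\begin{align}
\EE\big[\langle\zb,\bmu-\bar\bmu\rangle\ind_{\cE}\big]
&\le\lambda_k+\sqrt2\sum_i\rho_k(dv_i,u_i)\notag\\
&\le\lambda_k+\sqrt2\sum_i\big[f_k(dv_i)-f_{k+1}((1-u_i)dv_i)\big]\notag\\
&\le\lambda_k+\sqrt2\,\big(\tr f_k(d\bG)-\EE\tr f_{k+1}(d\bG_{\zb})\big),\label{eq:narrow}
\end{align}
where the second inequality uses a deterministic pair in \eqref{eq:f}, and the last uses Lemma~\ref{lem:trace}, Jensen's inequality and $\EE[(\bG_{\zb})_{ii}]=(1-u_i)v_i$.

\emph{Off $\cE$.} Put $t=(Mn)^{1/3}$ and $w=\sum_iz_i^2/h'(v_i)$. H\"older's inequality gives $\sum_iz_i^2v_i^{2/3}\le n^{2/3}$. Since also $\sigma_{\min}^2<n$,
\[
w\le\frac{2n+M^{-1/3}n^{2/3}}{12}=\frac n{12}\Big(2+\frac1t\Big)\le\frac n{4\min\{1,t\}}.
\]
By Lemma~\ref{lem:trace} and the Cauchy--Schwarz bound $n^2\le w\sum_ih'(v_i)v_i^2z_i^2$,
\[
\tr h(\bG)-\tr h(\bG_{\zb})\ge\frac{\sum_ih'(v_i)v_i^2z_i^2}{\sigma_k^2+n}\ge\frac n{2w}\ge2\min\{1,t\}.
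\]
On the other hand, $\langle\zb,\bmu-\bar\bmu\rangle\le2$ always holds. If $t<1$, the assumption on the support gives $\langle\zb,\bmu-\bar\bmu\rangle\le\sqrt{Mw}\le t/2$. So off $\cE$ the inner product is at most $\tr h(\bG)-\tr h(\bG_{\zb})$. The first inequality in the last display shows that this difference is also nonnegative on $\cE$. Hence
\begin{equation}\label{eq:wide}
\EE\big[\langle\zb,\bmu-\bar\bmu\rangle\ind_{\cE^c}\big]\le\tr h(\bG)-\EE\tr h(\bG_{\zb}).
\end{equation}
Adding \eqref{eq:narrow} and \eqref{eq:wide}, and using \eqref{eq:ts}, proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Let $\nu$ be a finitely supported distribution on $\BB$. We first find a move $\omega$ with
\begin{equation}\label{eq:response}
\EE_{\bmu\sim\nu}[\ell_k(\omega,\bmu)]\le\EE_{\bmu\sim\nu}[\min\{M,Q(\bmu)\}].
\end{equation}
For a nonempty subset $G$ of the support, let $\bG^G$ be the covariance of $\nu$ conditioned on $G$, and put
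\[
J(G)=(1-\nu(G))M+\nu(G)F_k(\bG^G),\qquad J(\emptyset)=M .
\]
Let $G$ minimize $J$. For any $k$-admissible $\tilde Q$, its mean under a distribution is at least $F_k$ of the covariance of that distribution. Therefore
\begin{equation}\label{eq:trim}
\EE_\nu[\min\{M,\tilde Q\}]\ge J\big(\{\tilde Q<M\}\cap\mathrm{supp}\,\nu\big)\ge J(G).
\end{equation}
Taking $\tilde Q=Q$, we see that it suffices to find a move with average loss at most $J(G)$. If $G$ is empty, any move will do.

Otherwise, let $\bar\bmu$ and $\bG$ be the mean and covariance of $\nu$ conditioned on $G$. Let $\tilde Q$ be centered at $\bar\bmu$ and use the tangent pair of $F_k$ at $\bG$. Then
\[
J(G)=\EE_\nu\big[M\ind_{G^c}+\tilde Q\ind_G\big].
\]
If $\tilde Q>M$ at some point of $G$, the right side would be strictly larger than $\EE_\nu[\min\{M,\tilde Q\}]$, contradicting \eqref{eq:trim}. So $\tilde Q\le M$ on $G$. Since $\phi_k'\ge h'$, Lemma~\ref{lem:bayes} applies to $\nu$ conditioned on $G$.

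Draw $\xb$ as in that lemma. Set $\bb=\bb_{\xb}$ and $\ab=\bar\bmu-\langle\bar\bmu,\xb\rangle\bb$, and let $(\Hb,\gamma)$ be the tangent pair of $F_{k+1}$ at $\bG_{\xb}$. This is a move, because $\|\bb\|_2\le1/\sigma_k^2$ and $\|\ab\|_2\le1+1/\sigma_k^2$. By \eqref{eq:kalman}, for each $\xb$,
\[
\EE_\nu\Big[\big\|\ab+\langle\bmu,\xb\rangle\bb-\bmu\big\|_{\Hb}^2\ \Big|\ G\Big]+\sigma_k^2\|\bb\|_{\Hb}^2+\gamma
=\tr(\Hb\bG_{\xb})+\gamma=F_{k+1}(\bG_{\xb}).
\]
By Lemma~\ref{lem:bayes}, this random move has average loss at most $F_k(\bG)$ on $G$. Its loss is at most $M$ elsewhere. Some realization therefore has average loss at most $J(G)$, which proves \eqref{eq:response}.

The set of moves is bounded, so the functions $\bmu\mapsto\ell_k(\omega,\bmu)-\min\{M,Q(\bmu)\}$ have a common Lipschitz constant on $\BB$. Apply Lemma~\ref{lem:minimax} on a sufficiently fine finite net of rational points of $\BB$. This gives the desired $\pi$, with $1/(2K)$ in place of $1/K$.

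For measurability, note that the actions used can all be taken of the form $\xb^*(\bmu')$ with $\bmu'$ rational, and each of these is a Borel function of $\cD_k$. Using the remaining slack, we may take the weights of $\pi$ rational, and the other components of its moves from a fixed countable dense set. We then select the first valid candidate in a fixed enumeration. By continuity, validity need only be checked at rational $\bmu$.
\end{proof}

\section{Proof of the Propositions}\label{app:prop}
\subsection{Proof of Proposition~\ref{prop:eval}}
(i) Take $u_k=\lambda_k/\theta$. Then $U_K=1$ and $d\sigma_k\sqrt{u_k}\ge\lambda_k$, so $\Psi\ge\sum_k\min\{\lambda_k,1/e\}\ge\theta/e$. For the upper bound, fix $\ub$ and let $L=\log(K/\theta)$. The rounds with $U_k>L$ contribute at most $Ke^{-L}=\theta$. There are at most $\theta$ rounds with $\lambda_k=1$, and each contributes at most one. In the other rounds $d\sigma_k=\sqrt{\theta\lambda_k}$, so they contribute at most $\theta\sqrt L$ by the Cauchy--Schwarz inequality.

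(ii) Let $B=d\sqrt{\sum_{k\notin S}\sigma_k^2}$. By \eqref{eq:theta}, $\theta\le|S|+B^2/\theta$, which implies $\theta\le|S|+B$. For $S=\{k:\lambda_k=1\}$ we have $\theta=|S|+B^2/\theta$, so $|S|\le\theta$ and $B\le\theta$.

(iii) If $q\ge1$, then $d\sqrt\Lambda$ solves \eqref{eq:theta}. Let $L=\frac14\log(eq^2)$. Then $L\le q/2$, and so
\[
\sqrt L/q\le(2q)^{-1/2}\le e^{-1/4}q^{-1/2}=e^{-L}.
\]
If $L\sigma_{\max}^2\le\Lambda$, take $u_k=L\sigma_k^2/\Lambda\in[0,1]$. Then $d\sigma_k\sqrt{u_k}=d\sigma_k^2\sqrt{L/\Lambda}\le\sqrt L/q\le e^{-U_k}$, and summing gives $\Psi\ge d\sqrt{\Lambda L}$. Otherwise,
\[
d\sqrt{\Lambda L}=\frac{\Lambda}{\sigma_{\max}^2}\cdot\frac{\sqrt L}q\le Le^{-L}\le1\le\Phi .
\]
In both cases $\Phi\ge d\sqrt{\Lambda L}$. \qed

\subsection{Proof of Proposition~\ref{prop:order}}
Let $\ub$ attain $\Psi$. The rounds with $U_k>\log K$ contribute at most one. The others are covered by the $O(\log\log K)$ groups $G_0=\{k:U_k\le1\}$ and $G_m=\{k:2^{m-1}<U_k\le2^m\}$, for $1\le m\le\lceil\log_2\log K\rceil$. Take the group $G_m$ with the largest contribution. Assign $u_k/2$ to its rounds and zero to all others. The total mass is at most $2^{m-1}$. Hence, in any order of the rounds, each term of this group keeps at least half of its value. This proves the first claim.

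For the second, let block $m\in[N]$ consist of $n_m=d^2\,8^{2^m}$ rounds of variance $2^{-m}8^{-2^m}$. Arrange the blocks in the order $1,\ldots,N$, and take $u_k=2^m/n_m$ in block $m$. In that block $U_k\le2^{m+1}$, so $d\sigma_k\sqrt{u_k}=8^{-2^m}\le e^{-U_k}$. Each block contributes $d^2$, and $\Psi\ge Nd^2$.

Now reverse the order and fix any $\ub$. Call a round of block $m$ \emph{late} if $U_k\ge3\cdot2^m$. The late rounds contribute at most $d^2\sum_{m\ge1}(8/e^3)^{2^m}\le d^2$. If some round is not late, let $k_0$ be the last such round, and let $m_0$ be its block. All rounds up to $k_0$ lie in blocks $m\ge m_0$, whose total variance is at most $2^{1-m_0}d^2$. By the Cauchy--Schwarz inequality, they contribute at most
\[
d\sqrt{2^{1-m_0}d^2\,U_{k_0}}\le\sqrt6\,d^2 .
\]
Thus $\Phi\le d+(1+\sqrt6)d^2\le4d^2$. \qed

\subsection{Proof of Proposition~\ref{prop:exp}}
We have $\Psi\le d\sum_k\sigma_k\le2d$. For the lower bound, let $\cD_k=\{\mathbf0,\eb\}$ for a unit vector $\eb$, and let the action $\mathbf0$ be noiseless. In the first instance, $\bmu=-\eb/2$ and there is no noise. In the second, $\bmu=\eb/2$, and the noise of $\eb$ equals $-1$ with probability $p_k=k^{-4}/2$ and $p_k/(1-p_k)$ otherwise. Both instances satisfy \eqref{eq:noise}.

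Suppose that both expected regrets are at most $R\ge1$. Fix the learner's randomness so that their sum is at most $2R$. On the first instance, the learner then plays $\eb$ in fixed rounds $k_1<\cdots<k_n$, with $n\le4R$. Put $k_0=0$, $k_{n+1}=K+1$ and $P_j=\prod_{i=1}^j2k_i^4$.

On the second instance, with probability $1/P_j$ the first $j$ plays of $\eb$ all return $-1/2$. The learner then plays $\mathbf0$ in every round strictly between $k_j$ and $k_{j+1}$. Hence $k_{j+1}-k_j-1\le4RP_j$, which gives $k_{j+1}\le6RP_j$ for $0\le j\le n$. It follows that $12RP_{j+1}\le(12RP_j)^5$ for $j<n$. Therefore $K\le12RP_n\le(12R)^{5^{4R}}$, and $R=\Omega(\log\log K)$. \qed

\section{Auxiliary Lemmas}
The following three facts are standard.

\begin{lemma}[Peierls' inequality]\label{lem:trace}
Let $\phi$ be concave and Lipschitz on $[0,\infty)$, and let $\bS,\bG\succeq0$. For every orthonormal basis $(\eb_i)$, we have $\tr\phi(\bS)\le\sum_i\phi(\eb_i^\top\bS\eb_i)$. Moreover,
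\[
\tr\phi(\bS)\le\tr\phi(\bG)+\tr\big(\phi'(\bG)(\bS-\bG)\big).
\]
\end{lemma}
\begin{proof}
Jensen's inequality gives $\eb_i^\top\phi(\bS)\eb_i\le\phi(\eb_i^\top\bS\eb_i)$. For the second claim, use an eigenbasis of $\bG$ and bound $\phi$ by its tangent at each eigenvalue.
\end{proof}

\begin{lemma}[Ville's inequality]\label{lem:ville}
If $(Z_k)$ is a nonnegative supermartingale and $a>0$, then $\PP(\sup_kZ_k\ge a)\le\EE[Z_1]/a$.
\end{lemma}

\begin{lemma}[Minimax theorem]\label{lem:minimax}
Let $\cN$ be a finite set, and let $(g_\omega)$ be a bounded family of real functions on $\cN$. Suppose that for every distribution $\nu$ on $\cN$, some $\omega$ has $\EE_\nu[g_\omega]\le0$. Then, for every $\eta>0$, some finite convex combination of the $g_\omega$ is at most $\eta$ at every point of $\cN$.
\end{lemma}

\end{document}
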